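\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathsf e}
\newcommand{\hh}{\mathsf h}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\negl}{O(\Lambda^{-\infty})}

\begin{document}
\title{Capacity of the Diffusion Channel with Limited Molecule Production and Storage at High Production Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular transmitter produces molecules at a rate of at most $\lambda$, which may depend on how full its storage of size $\varphi$ is. We ask how many nats per second it can send by free diffusion to an absorbing receiver with Poisson reception, when release times are unrestricted and no inter-symbol interference is neglected. For every concave production law, we determine the capacity as $\lambda\to\infty$, uniformly in $\varphi$. The result gives the production rate needed for a prescribed high data rate to within a factor $1+o(1)$. The storage and the production law enter only through one efficiency factor. This factor is a volume exponent, and it depends on the ratio of $\varphi$ to a critical size of order $\lambda/\ln^2\lambda$. We evaluate it at both ends. The storage is asymptotically as good as an average input constraint if and only if the ratio tends to infinity. If the ratio tends to zero, the transmitter needs $4.335\ldots$ times the production rate. The two limiting values also hold for non-concave production laws.
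\end{abstract}

\section{Introduction}
In diffusion based Molecular Communication (MC), every molecule that carries information must first be made. A transmitter makes molecules at a bounded rate and keeps a bounded number in reserve. Two design questions follow. How fast must it produce in order to sustain a given data rate? How much storage does it need?

Bafghi, Gohari, Mirmohseni and Nasiri-Kenari \cite{bafghi} formulated the capacity problem for a time-slotted transmitter whose production depends on the storage level. Without \emph{Inter-Symbol Interference} (ISI), they placed the capacity between those of a peak-limited and an average-limited Poisson channel. With ISI, they compared different impulse responses, but did not evaluate the capacity. ISI cannot be left out of the two questions above, because a well supplied transmitter should signal much faster than the medium clears.

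In this paper, we answer both questions for large production rates. We work in continuous time, with free diffusion, an absorbing receiver and Poisson reception. Let $\lambda$ be the largest production rate, $\varphi$ the storage size, $\eta$ the probability that a molecule is ever received, and $\tau$ the diffusion time of the link. Define $\Lambda>0$, $W$ and $\theta$ by
\begin{equation}\label{eq:par}
\Lambda^2e^{\Lambda}=2\pi\eta\lambda\tau,\qquad W=\frac{\Lambda^2}{4\pi\tau},\qquad \theta=\frac{\varphi W}{\lambda}.
\end{equation}
Here $W$ is the usable bandwidth, and $\theta$ measures the storage in units of the amount produced in time $1/W$. For a concave production law, we show that the capacity in nats per second is
\begin{equation}\label{eq:main}
\cC=W\Big(\frac{\Lambda}{3}+\ln\gamma(\theta)+o(1)\Big),\qquad\lambda\to\infty .
\end{equation}
The \emph{storage efficiency} $\gamma$ rises continuously from
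\begin{equation}\label{eq:gstar}
\gamma_*=\max_{0<\mu<1}\frac{\sin^2(\pi\mu)}{\pi^2\mu}=0.2306\ldots
\end{equation}
at $\theta=0$ to $1$ at $\theta=\infty$. For intermediate $\theta$ we characterize it as a limit of normalized volumes, and do not have a closed form.

The main difficulty is the converse. The noise level is set by the transmitter's own past, the channel memory is heavy-tailed, and the effect of the storage is smaller than the capacity by a factor of order $\ln\lambda$. We bound the entropy of the signal by a sum of log-volumes over short time cells. We then show that, on average, a locally strong signal pays in full for the shot noise that it later creates.

\subsection{Related works}
The closest work is \cite{bafghi}. From it we take the transmitter model, the idea of holding the storage near its most productive level, and the use of concavity to average feasible inputs. For Poisson channels with finite ISI under peak and average constraints, \cite{aminian} gives computable multi-letter bounds. Data rate is studied numerically against production rate in \cite{einol}, using a Markov approximation of the memory. A capacity expression for a different model of diffusion noise is derived in \cite{pierobon}. Scaling laws in time and in the number of molecules appear in \cite{eckford}, and polylogarithmic lower bounds for particles with a controlled lifetime appear in \cite{farsad}. Memoryless and spectrally constrained Poisson channels are treated in \cite{lapidoth} and \cite{shamai}, respectively.

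The leading order $(\ln\lambda)^3$ of \eqref{eq:main} is what water-filling on a Gaussian approximation suggests. That order does not depend on the storage or on the production law. Our contribution is to reach the term that does.

In energy harvesting, an infinite battery achieves the average-power Gaussian capacity \cite{ozel}. Jog and Anantharam \cite{jog} bound the capacity with a finite battery through the volume of the set of feasible codewords. We follow this viewpoint, but need the volume of a low-pass projection of that set. Expressing a constraint placed before a filter as a power factor goes back to \cite{owz,bardavid}. Our two exact volumes come from classical tools: the Verblunsky coordinates of the trigonometric moment space \cite{simon,dette} and the exponential transformation of the Markov moment problem \cite{krein}. Our comparison of Poisson and Gaussian noise uses the product argument for more capable channels \cite{korner}.

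Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove lower and upper bounds on the capacity. Section~\ref{sec:eff} studies $\gamma$ and completes the proofs, and Section~\ref{sec:concl} concludes. Auxiliary lemmas are in the Appendix.

\section{System Model}\label{sec:model}
\subsection{Notation and Definitions}
Logarithms are natural, $\hh$ is differential entropy, and $\ee(t)=\exp(2\pi\mathrm i t)$. The volume of $K\subset\mathbb C^n=\mathbb R^{2n}$ is $|K|$. For a measure $x$ on $[t_0,t_0+T)$ we put
\[
c_k(x)=\frac1T\int \ee\big(-k(t-t_0)/T\big)\,x(dt),
\]
and call $c_0(x)$ its \emph{mean}. We also put
\begin{equation}\label{eq:vn}
v_n=\frac{\pi^n}{1\cdot3\cdots(2n-1)},\qquad\text{so that}\qquad \ln v_n=n\ln\frac{\pi e}{2n}+O(1).
\end{equation}
The Brunn--Minkowski inequality \cite{schneider} states that $|K|^{1/(2n)}$ is concave under Minkowski combinations of nonempty bounded convex sets in $\mathbb C^n$.

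\subsection{Channel Model}
The input is a \emph{schedule}: a nonnegative measure $x$, where $x([r,t))$ is the amount released during $[r,t)$. The receiver observes a Poisson process $Y$ with intensity
\[
u=p*x,\qquad p(t)=\eta\sqrt{\frac{\tau}{4\pi t^3}}\;e^{-\tau/(4t)}\quad(t>0),
\]
where $p(t)=0$ for $t\le0$. This is the first-arrival density of free diffusion. The time $\tau$ is the squared distance to the receiver's surface divided by the diffusion coefficient. We have $\eta=1$ on a line, and $\eta<1$ for an absorbing sphere in three dimensions \cite{yilmaz}. There is no background noise and no feedback.

\subsection{Transmitter Model}
A \emph{production law} is a continuous $g:[0,1]\to[0,1]$ that is positive on $[0,1)$ and has maximum $1$. At storage level $s$, the production rate is $\lambda g(s/\varphi)$. Two concave examples are constant production, $g\equiv1$, and production that slows linearly, $g(z)=1-z$.

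For $0<\varphi<\infty$, a schedule is \emph{$(\lambda,\varphi)$-feasible} on $[t_0,t_1)$ if some measurable $s:[t_0,t_1]\to[0,\varphi]$ satisfies
\begin{equation}\label{eq:feas}
s(t)-s(r)+x([r,t))\le\lambda\int_r^t g\big(s(t')/\varphi\big)\,dt',\qquad t_0\le r<t\le t_1 .
\end{equation}
The inequality allows molecules to be discarded. We include two boundary cases, which correspond to the two bounds in \cite[Theorem 1]{bafghi}. For $\varphi=0$, feasibility means the peak constraint $x(dt)\le\lambda\,dt$. For $\varphi=\infty$, it means the average constraint $x([t_0,t_1))\le\lambda(t_1-t_0)$.

Except in Corollary~\ref{cor}, we assume that $g$ is concave. For $\varphi<\infty$ the following properties hold.
\begin{enumerate}
\item[(F1)] A feasible $x$ satisfies $x([r,t))\le\varphi+\lambda(t-r)$. It stays feasible if it is decreased, restricted to a subinterval or extended by zero, or if $\lambda$ is increased.
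\item[(F2)] The feasible schedules form a convex set, since both $x$ and $s$ can be averaged in \eqref{eq:feas}.
\item[(F3)] A feasible $x$ is feasible for every finite $\varphi'>\varphi$. To see this, take $z$ with $g(z)=1$ and use the level $s+(\varphi'-\varphi)z$, with $s=0$ if $\varphi=0$.
\item[(F4)] For $a,b>0$, multiplying amounts by $a$ and times by $b$ turns $(\lambda,\varphi)$-feasibility into $(a\lambda/b,a\varphi)$-feasibility.
\end{enumerate}

The slotted system of \cite{bafghi} is obtained by releasing only at multiples of $T_s$ and recording only the count in each slot. Its recharge function $f$ is the time-$T_s$ flow of $\dot s=\lambda g(s/\varphi)$, stopped at $\varphi$, and its channel coefficients are the integrals of $p$ over the slots. Our upper bounds therefore apply to it for every slot length.

\subsection{Channel Capacity}
A code of duration $\mathsf T$ assigns to each message a schedule that is feasible on $[0,\mathsf T)$, with $s(0)=0$ if $0<\varphi<\infty$. Thus every codeword has total mass at most $\lambda\mathsf T$. The decoder observes $Y$ on $[0,\mathsf T)$. A rate $R$ is achievable if there is a sequence of codes with $\mathsf T\to\infty$, at least $e^{R\mathsf T}$ messages, and vanishing average error probability. The capacity $\cC=\cC(\lambda,\varphi)$ is the supremum of the achievable rates.

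\section{MC Channel With Full ISI}\label{sec:results}
\begin{defi}
Let $K_n(\theta,\mu)\subset\mathbb C^n$ be the set of vectors $(c_1(x),\ldots,c_n(x))$, where $x$ is $(1,\theta)$-feasible on $[0,n)$ and has mean $\mu$. Put
\[
\rho_n(\theta,\mu)=\Big(\frac{|K_n(\theta,\mu)|}{v_n}\Big)^{1/(2n)},\qquad
\gamma_n(\theta)=\sup_{\mu>0}\frac{\rho_n(\theta,\mu)^2}{\mu}.
\]
\end{defi}
These quantities do not involve the channel. The numerator $\rho_n^2$ is a normalized entropy power of the signal, and $\mu$ is the level of the shot noise that comes with it.

\begin{thm}\label{thm:main}
Let $g$ be a concave production law. The limit $\gamma(\theta)=\lim_n\gamma_n(\theta)$ exists for every $\theta\in[0,\infty]$. With the notation \eqref{eq:par}, we have $\cC\ge W(\Lambda/3+\ln\gamma(\theta))$ for all $\lambda$ and $\varphi$. Moreover,
\[
\lim_{\lambda\to\infty}\ \sup_{\varphi\in[0,\infty]}\ \Big|\frac{\cC(\lambda,\varphi)}{W}-\frac{\Lambda}{3}-\ln\gamma(\theta)\Big|=0 .
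\]
\end{thm}

\begin{thm}\label{thm:eff}
Let $g$ be a concave production law.
\begin{enumerate}[(a)]
\item The function $\gamma$ is nondecreasing and continuous on $[0,\infty]$, with $\gamma(0)=\gamma_*$ and $\gamma(\infty)=1$.
\item For finite $\theta$, we have $\gamma(\theta)\le\exp\big(-1/(41(1+4\theta)^2)\big)<1$.
\item If $g\equiv1$, then $\gamma$ is strictly increasing.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
For any production law, concave or not, \eqref{eq:main} holds with $\gamma_*$ in place of $\gamma(\theta)$ if $\theta\to0$, and with $1$ in its place if $\theta\to\infty$.
\end{cor}

\begin{remark}
Let $L=(12\pi\tau\,\cC)^{1/3}$. Theorem~\ref{thm:main} says that $L=\Lambda+\ln\gamma(\theta)+o(1)$, or equivalently
\[
\lambda=(1+o(1))\,\frac{L^2e^{L}}{2\pi\eta\tau\,\gamma(\theta)} .
\]
This is the production rate needed for a high data rate $\cC$. Limited storage multiplies it by $1/\gamma(\theta)$, which is at most $1/\gamma_*=4.335\ldots$.
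\end{remark}

\begin{remark}
The critical storage size is $\lambda/W\sim4\pi\lambda\tau/\ln^2(\eta\lambda\tau)$. For concave $g$, we have $\cC(\lambda,\infty)-\cC(\lambda,\varphi)=o(W)$ if and only if $\theta\to\infty$. At this precision, a storage of fixed size is worthless, while a storage holding the production of any fixed length of time is as good as an unlimited one.
\end{remark}

In the proofs we choose units with $\eta=1$ and $\tau=1/(4\pi)$. This changes none of $\Lambda$, $\theta$ and $\cC/W$. The Laplace transform of $p$ is $e^{-\sqrt{\tau z}}$, so with $P(\nu)=\int p(t)\ee(-\nu t)\,dt$ we have
\begin{equation}\label{eq:units}
W=\Lambda^2,\qquad\lambda=2We^{\Lambda},\qquad|P(\nu)|^2=e^{-\sqrt{|\nu|}} .
\end{equation}
Given $T$, let $x^\circ$ be the $T$-periodic extension of $x|_{[0,T)}$, and write $c_k=c_k(x|_{[0,T)})$ and $P_k=P(k/T)$. Then
\[
u^\circ(t):=(p*x^\circ)(t)=\sum_{k\in\mathbb Z}P_kc_k\,\ee(kt/T).
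\]
Finally, Lemma~\ref{lem:vol} in the Appendix, together with (F1) and (F3), gives
\begin{equation}\label{eq:basic}
\rho_n(\theta,\mu)\le\mu,\qquad\gamma_n(0)=\gamma_*,\qquad\gamma_n(\infty)=1,\qquad\gamma_*\le\gamma_n(\theta)\le1+\theta/n .
\end{equation}

\section{Lower Bound on the Capacity}\label{sec:lower}
\begin{thm}\label{thm:lower}
For concave $g$, $\lambda>0$ and $\varphi<\infty$, we have $\cC\ge W(\Lambda/3+\limsup_n\ln\gamma_n(\theta))$.
\end{thm}
\begin{IEEEproof}
Constants in this proof do not depend on $n$ or on the codeword. Fix $0<\epsilon<1/2$ and let $T=n/W$. Choose $\mu$ with $\rho_n(\theta,\mu)^2/\mu\ge(1-\epsilon)\gamma_n(\theta)$. By \eqref{eq:basic}, $\mu\ge\gamma_*/2$.

Take the $(\lambda,\varphi)$-feasible schedules on $[0,T)$ with mean $\mu\lambda$, and multiply them by $1-\epsilon$. If $\varphi>0$, concavity shows that they are feasible with levels at most $(1-\epsilon)\varphi$. Such a level can be reached from an empty storage after a silent period of fixed length, which costs no rate. By (F4), their coefficient vectors fill $(1-\epsilon)\lambda K_n(\theta,\mu)$. Hence the vectors $z=(\sqrt{2T}P_kc_k)_{k=1}^n$ fill a bounded convex set $S$ with
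\[
|S|\ge v_n\big(2T(1-\epsilon)^3\lambda^2\mu\,\gamma_n(\theta)\big)^n\prod_{k=1}^ne^{-\sqrt{k/T}} .
\]

The receiver computes $Z_k=\sqrt{2/T}\int_0^T\ee(-kt/T)\,Y(dt)$ for $1\le k\le n$. By (F1), $u$ is bounded and $|u-u^\circ|=O((1+t)^{-1/2})$ on $[0,T]$. Bessel's inequality then gives $\|\E Z-z\|^2=O(\ln n)$. Let $\kappa(t,t')=\frac2T\sum_{k=1}^n\cos(2\pi k(t-t')/T)$, the kernel of an orthogonal projection of rank $2n$. The cumulants of a Poisson process give
\begin{align*}
\E\|Z-\E Z\|^2&=\frac{2n}{T}\int_0^Tu\le2n\mu\lambda,\\
\operatorname{Var}\|Z-\E Z\|^2&=2\iint\kappa(t,t')^2u(t)u(t')\,dt\,dt'+\int\kappa(t,t)^2u(t)\,dt=O(n).
\end{align*}
By Chebyshev's inequality, $\|Z-z\|\le r:=(1+\epsilon)\sqrt{2n\mu\lambda}$ with probability tending to one, uniformly over the schedules.

Divide $S$ into finitely many pieces of diameter at most $1$, and select one schedule for each piece. Draw the codewords independently from these schedules, with probabilities proportional to the volumes of the pieces. Decode to the unique codeword whose vector is within distance $r$ of $Z$. A given wrong codeword passes this test with probability at most $\pi^n(r+1)^{2n}/(n!\,|S|)$. By \eqref{eq:vn} and \eqref{eq:units},
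\[
\frac1n\ln\frac{n!\,|S|}{\pi^n(r+1)^{2n}}\ge\ln\frac{\lambda\gamma_n(\theta)}{2W}-\frac23\Lambda-O(\epsilon)-o(1)
=\frac\Lambda3+\ln\gamma_n(\theta)-O(\epsilon)-o(1).
\]
Since $n=WT$, the union bound proves the claim when $n\to\infty$ along a suitable subsequence and then $\epsilon\to0$.
\end{IEEEproof}

\section{Upper Bound on the Capacity}\label{sec:upper}
In this section $\Lambda$ is large. The constant $C$ and all implied constants are absolute, and $C_r$ depends only on $r$. We write $\negl$ for a quantity that is $O(\Lambda^{-r})$ for every fixed $r$. Put
\[
\varepsilon=\Lambda^{-1/2}\ln\Lambda,\quad\ell=\lceil\Lambda^{3/2}\rceil,\quad h=\ell/W,\quad h'=h-2/\Lambda,\quad N=\lceil\Lambda^2/h'\rceil,\quad T=Nh'.
\]
Time will be cut into blocks of length $T\sim\Lambda^2$, and each block into $N$ cells of length $h'\sim\Lambda^{-1/2}$.

\begin{thm}\label{thm:upper}
For concave $g$, $\Lambda\ge C$ and every $\varphi\in[0,\infty]$,
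\[
\cC\le W\Big(\frac\Lambda3+\ln\min\{1,\gamma_\ell(\theta)\}+C\varepsilon\Big).
\]
\end{thm}

The function $p$ is smooth on $\mathbb R$. It satisfies $|p^{(r)}(t)|\le C_r(1+t)^{-3/2}$ for $t\ge0$, and $p(t)\ge t^{-3/2}/C$ for $t\ge1$. Since $(\ln p)'$ is bounded below,
\begin{equation}\label{eq:delay}
p(t-r)\le e^{Cr}p(t),\qquad r\ge0 .
\end{equation}
We measure the recent activity of a schedule by
\[
a(t)=\int_{t'<t}\Big(1+\frac{t-t'}{T^2}\Big)^{-3/2}x(dt').
\]
It can only decay slowly:
\begin{equation}\label{eq:slow}
a(t+r)\ge(1+r/T^2)^{-3/2}a(t),\qquad r\ge0 .
\end{equation}
These facts give, for $0\le t\le T$,
\begin{equation}\label{eq:range}
x([0,T))\le2a(T),\qquad|u^{(r)}(t)|\le C_r\,a(T),\qquad u(t)\ge\frac{a(-T)}{CT^3}.
\end{equation}
For the last bound, note that $1\le t-t'\le T^2+(-T-t')$ when $t'<-T$.

The next lemma treats a block in which the activity does not jump. It is the core of the converse.

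\begin{lem}\label{lem:block}
Let $e^\Lambda\le A\le2\lambda T^3$ and $\delta=A/T^4$. Let $X$ be a random schedule taking finitely many values, each with $a(T)\le A$ and $a(-T)\ge A/4$. Then
\[
I(X;Y|_{[0,T)})\le WT\Big(\frac\Lambda3+\beta+C\varepsilon\Big)
\]
holds in each of the following cases:
\begin{enumerate}[(i)]
\item $\beta=\E\ln\big((X([0,T))/T+\delta)/\lambda\big)$;
\item $\beta=\ln\gamma_\ell(\theta)$, if $\varphi<\infty$ and every value of $X$ is $(\lambda,\varphi)$-feasible on $[0,T)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Note that $\ln A=\Lambda+O(\ln\Lambda)$ and $|c_k|\le2A/T$. Define the cells $I_i=[ih',(i+1)h')$ for $0\le i<N$, and the band
\[
\cK=\{k\in\mathbb Z:\ \Lambda^{3/2}\le k/T\le W-\Lambda^{3/2}\}.
\]
Let $m$ be the size of $\cK$ and let $n=N\ell$. Then $m\le n$, and both are $WT(1+O(\Lambda^{-1/2}))$.

\emph{Step 1: Side information.} Reveal to the receiver a variable $\Sigma$ consisting of:
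\begin{itemize}
\item the class of $x$ in Lemma~\ref{lem:past}(a), which fixes $u-u^\circ$ to within $1$;
\item the numbers $P_kc_k$, rounded to a square grid of step $\sqrt A/T^4$, for $0\le k\le T(W+\Lambda^{3/2})$ with $k\notin\cK$;
\item the integers $\mu_i=\lfloor x(I_i)/h\rfloor$.
\end{itemize}
The first item costs $O(\Lambda^3)$ nats and the third costs $O(N\Lambda)$. The second concerns $O(T\Lambda^{3/2})$ indices, and index $k$ costs at most $(\Lambda-\sqrt{k/T})_++O(\ln\Lambda)$. Hence
\begin{equation}\label{eq:side}
H(\Sigma)\le\sum_{k\ge0,\ k\notin\cK}\big(\Lambda-\sqrt{k/T}\big)_++O(WT\varepsilon).
\end{equation}
Until the last paragraph of the proof we condition on a value of $\Sigma$. The terms of $u^\circ$ with $|k|>T(W+\Lambda^{3/2})$ sum to $\sqrt A\,\negl$. So, for a fixed function $\hat u$,
\begin{equation}\label{eq:split}
u(t)=\hat u(t)+2\operatorname{Re}\sum_{k\in\cK}P_kc_k\ee(kt/T)+\omega(t),\qquad|\omega|\le C\sqrt A/T^2 .
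\end{equation}
The sum over $\cK$ is $A\,\negl$. Thus any two possible intensities differ by $A\,\negl$ on $[0,T]$.

\emph{Step 2: A noise floor.} Fix one possible schedule $x^*$, with intensity $u^*$. By \eqref{eq:range}, $u^*\ge u_0:=A/(CT^3)$. Let $0\le\chi\le1$ be a smooth function that equals $1$ on $[1,T-1]$, vanishes near $0$ and $T$, and has $|\chi^{(r)}|\le C_r$. The function $\tilde u=\chi u^*+(1-\chi)u_0$ extends to a smooth periodic function with $|\tilde u^{(r)}|\le C_rA$. Its Fourier partial sum of degree $d=\lceil T\Lambda\rceil$ therefore has error $A\,\negl$. Let $w$ be $1-1/T$ times this partial sum. Then $(1-2/T)\tilde u\le w\le u$ for every possible $u$.

Put $\ln\bar w=\frac1T\int_0^T\ln w$. We claim that
\begin{equation}\label{eq:noise}
\ln\bar w\ge\frac1N\sum_i\ln(\mu_i+\delta)-O(\varepsilon).
\end{equation}
Since $u^*/u_0\le CT^3$, we have $\int\ln w\ge\int\ln u^*-O(\ln\Lambda)$, so it suffices to bound $\int\ln u^*$. Let $\pi_i(t)=\int_{I_i+h'}p(t-t')\,dt'$. Then $\sum_i\pi_i\le1$. Since $h'\mu_i\le x^*(I_i)$, \eqref{eq:delay} gives $\sum_i\pi_i\mu_i\le e^{Ch}u^*$. Also $\delta\le Cu^*/T$. By concavity of the logarithm,
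\[
\ln u^*(t)+Ch\ge\ln\Big(\delta+\sum_i\pi_i(t)\mu_i\Big)\ge\ln\delta+\sum_i\pi_i(t)\ln(1+\mu_i/\delta).
\]
The numbers $h'-\int_0^T\pi_i$ are nonnegative, and their sum is $O(\sqrt T)$ by the tail bound on $p$. Moreover $0\le\ln(1+\mu_i/\delta)\le C\ln\Lambda$. Integrating over $[0,T]$ proves \eqref{eq:noise}.

\emph{Step 3: Reduction to an entropy.} By Lemma~\ref{lem:gauss}, we may replace $Y$ by an observation $V$ of $(u-\hat u)/\sqrt w$ in standard white Gaussian noise. Define the real-linear map
\[
\Phi:\mathbb C^m\to L^2[0,T],\qquad\Phi(c)=\frac{2}{\sqrt{w}}\operatorname{Re}\sum_{k\in\cK}P_kc_k\ee(kt/T).
\]
The components of $V$ in the range of $\Phi$ and orthogonal to it are independent given $X$. By \eqref{eq:split}, the orthogonal component carries at most $\frac12\E\int\omega^2/w=O(1)$ nats. Write the other component as $\Phi(Z)$. If $|\det\Phi|$ denotes the factor by which $\Phi$ multiplies volume, then
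\begin{equation}\label{eq:gaussinfo}
I(X;V)\le\hh(Z)+\ln|\det\Phi|-m\ln(2\pi e)+O(1).
\end{equation}
On $\cK$ we have $|P_k|^2\ge e^{-\Lambda+\sqrt\Lambda/2}$. Since $w\le CA$ and $A\ge e^\Lambda$, it follows that $\|\Phi^{-1}\|=A\,\negl$. Hence, with $c=(c_k)_{k\in\cK}$,
\begin{equation}\label{eq:close}
\E\|Z-c\|=A\,\negl .
\end{equation}

Let $D_m$ be the $m\times m$ Toeplitz determinant with symbol $1/w$. Consider the Gram matrix of the functions $\ee(kt/T)/\sqrt{Tw}$ for $k\in\cK\cup(-\cK)$. Its two diagonal blocks have determinant $D_m$, so its determinant is at most $D_m^2$ by Fischer's inequality. Thus $|\det\Phi|\le(2T)^mD_m\prod_{\cK}|P_k|^2$. Gram--Schmidt orthogonalization gives
\[
D_m=\prod_{j=0}^{m-1}\ \min_{q\text{ monic of degree }j}\ \frac1T\int_0^T\frac{|q(\ee(t/T))|^2}{w(t)}\,dt .
\]
By the Fej\'er--Riesz factorization \cite{grenander} and Jensen's formula, $w(t)=\bar w\,|q(\ee(t/T))|^2$ for a monic $q$ of degree at most $d$. So every factor with $j\ge d$ is at most $1/\bar w$. The others are at most $1/\min w\le CT^3/\bar w$. Therefore
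\begin{equation}\label{eq:det}
\ln|\det\Phi|\le m\ln\frac{2T}{\bar w}-\sum_{k\in\cK}\sqrt{k/T}+O(WT\varepsilon).
\end{equation}

\emph{Step 4: Splitting the entropy over the cells.} Enlarge $I_i$ by $1/\Lambda$ on each side to obtain $\tilde I_i=[t_i,t_i+h)$. Let $x_i$ be $x|_{I_i}$, regarded as a measure on $\tilde I_i$. Put $z_i=(c_j(x_i))_{j=1}^{\ell}$ and $z=(z_i)_i\in\mathbb C^n$. Choose smooth functions $0\le\psi_i\le1$, supported inside $\tilde I_i$ and equal to $1$ on $I_i$, with $|\psi_i^{(r)}|\le C_r\Lambda^r$. On $\tilde I_i$ expand
\[
\psi_i(t)\ee(-kt/T)=\sum_{j\in\mathbb Z}b_{kij}\,\ee\big(-j(t-t_i)/h\big),\qquad\text{so that}\qquad c_k=\frac hT\sum_{i,j}b_{kij}\,c_j(x_i).
\]
Integration by parts gives $|b_{kij}|\le C_r(\Lambda/|k/T-j/h|)^r$. If $k\in\cK$ and $j\notin\{1,\ldots,\ell\}$, then $|k/T-j/h|\ge\Lambda^{3/2}$. Hence
\begin{equation}\label{eq:local}
c=Bz+A\,\negl,
\end{equation}
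where $B$ is the $m\times n$ matrix with entries $(h/T)b_{kij}$ for $k\in\cK$ and $1\le j\le\ell$. By Parseval's identity, each row of $B$ has squared norm at most $Nh^2/T^2$, and
\[
(BB^*)_{kk'}=\frac h{T^2}\int\sum_i\psi_i(t)^2\,\ee\big((k'-k)t/T\big)\,dt+\negl .
\]
Since $\sum_i\psi_i^2\ge1$ on $[0,T)$, all eigenvalues of $BB^*$ are at least $h/(2T)$. Hadamard's inequality gives
\[
\ln\det BB^*\le m\ln(h/T)+O(WT\varepsilon).
\]

Let $\xi\in\mathbb C^n$ be independent of everything else, with independent circular Gaussian entries of variance $\sigma^2$, where $\sigma=\delta/(2\ell^2)$. Define
\[
z'=z+B^*(BB^*)^{-1}(Z-Bz)+\xi,\qquad\text{so that}\qquad Bz'=Z+B\xi .
\]
Let $\Pi$ be the orthogonal projection onto the range of $B^*$. Then $\hh(Z)\le\hh(Bz')=\hh(\Pi z')+\ln\det BB^*$. The vector $\xi-\Pi\xi$ is independent of the pair $(z'-\xi,\Pi\xi)$, so $\hh(z')\ge\hh(\Pi z')+(n-m)\ln(\pi e\sigma^2)$. Consequently,
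\begin{equation}\label{eq:cells}
\hh(Z)\le\sum_i\hh(z_i')-(n-m)\ln(\pi e\sigma^2)+m\ln\frac hT+O(WT\varepsilon).
\end{equation}

\emph{Step 5: The entropy of one cell.} Let $F_i^0\subset\mathbb C^\ell$ be the set of coefficient vectors of the schedules on $\tilde I_i$ with mean $\mu_i$. In case (ii), include only feasible schedules. In both cases $F_i^0$ is convex. Scaling $x_i$ down to mean $\mu_i$ changes each coefficient by at most $1$, and gives a point of $F_i^0$ by (F1). By \eqref{eq:close}, \eqref{eq:local} and the choice of $\sigma$, the difference between this point and $z_i'$ has expected $1$-norm at most $\delta/\ell$. Lemma~\ref{lem:gauge} then gives
\[
\hh(z_i')\le\ln|F_i|+C\ln\ell,\qquad F_i=F_i^0+\{\zeta:\|\zeta\|_1\le\delta/2\}.
\]
Every such $\zeta$ is the coefficient vector of a trigonometric polynomial $y$ with mean $\delta$ and $0\le y\le2\delta$. So Lemma~\ref{lem:vol} gives $|F_i|\le v_\ell(\mu_i+\delta)^{2\ell}$.

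In case (ii), $\lambda y/(2\delta)$ is feasible by (F3). By (F2), $\lambda(x'+y)/(\lambda+2\delta)$ is then feasible whenever $x'$ is. Since $h=\ell/W$, (F4) yields
\[
F_i\subset(\lambda+2\delta)\,K_\ell\Big(\theta,\frac{\mu_i+\delta}{\lambda+2\delta}\Big).
\]
Thus $|F_i|\le v_\ell\big((\mu_i+\delta)G_i\big)^\ell$, where
\[
G_i=\mu_i+\delta\ \text{ in case (i)},\qquad G_i=\min\{\mu_i+\delta,\ (\lambda+2\delta)\gamma_\ell(\theta)\}\ \text{ in case (ii)}.
\]
By \eqref{eq:vn},
\[
\sum_i\hh(z_i')\le nQ+O(N\ln\ell),\qquad Q=\frac1N\sum_i\ln\frac{\pi e(\mu_i+\delta)G_i}{2\ell}.
\]

\emph{Step 6: Collecting terms.} Both $Q$ and $\ln(\pi e\sigma^2)$ equal $2\ln A+O(\ln\Lambda)$, and $(n-m)\ln\Lambda=O(WT\varepsilon)$. So \eqref{eq:cells} becomes $\hh(Z)\le m(Q+\ln(h/T))+O(WT\varepsilon)$. Insert this, \eqref{eq:det} and \eqref{eq:noise} into \eqref{eq:gaussinfo}. The explicit factors $\mu_i+\delta$ in $Q$ cancel against the noise floor. Using $\ell/h=W$ and $\lambda=2We^\Lambda$, we obtain
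\[
I(X;V)\le\sum_{k\in\cK}\big(\Lambda-\sqrt{k/T}\big)+m\Gamma+O(WT\varepsilon),\qquad\Gamma=\frac1N\sum_i\ln\frac{G_i}{\lambda}.
\]
Since $|\Gamma|=O(\ln\Lambda)$, we may replace $m\Gamma$ by $WT\Gamma$. In case (i), Jensen's inequality gives $\Gamma\le\ln((x([0,T))/T+\delta)/\lambda)$ for every possible $x$. In case (ii), $\Gamma\le\ln\gamma_\ell(\theta)+4/T$.

Finally, average over $\Sigma$, add \eqref{eq:side}, and use $\sum_{k\ge0}(\Lambda-\sqrt{k/T})_+\le WT\Lambda/3+\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $X$ be a uniformly chosen codeword of a code of duration $\mathsf T$, extended by zero. Let $J=\lceil\mathsf T/T\rceil$, and let $Y_j$ be the output on $[jT,(j+1)T)$ for $0\le j<J$. These outputs are independent given $X$. By Fano's inequality, it suffices to bound $(JT)^{-1}\sum_jI(X;Y_j)$ as $J\to\infty$.

Put $a_j=a((j+1)T)$. Call block $j$ \emph{quiet} if $a_j\le1$, \emph{regular} if $1<a_j\le\min\{2a_{j-2},\lambda T^3\}$, and \emph{irregular} otherwise.

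We first count the irregular blocks of a codeword. Its total mass is at most $\lambda JT$, so
\begin{equation}\label{eq:avg}
\frac1J\sum_ja_j\le C\lambda T^2 .
\end{equation}
Hence at most $CJ/T$ blocks have $a_j>\lambda T^3$. Next let $b_j=\ln\max\{a_j,1/2\}$. By \eqref{eq:slow}, $b_j-b_{j-2}\ge-3/T$ for all $j$. If $a_j>\max\{1,2a_{j-2}\}$, then $b_j-b_{j-2}\ge\ln2$. These differences sum to at most $2\ln(2\lambda JT)$. So the fraction of irregular blocks is at most $C/T+o(1)$ as $J\to\infty$.

For each $j$, reveal the type of the block and the least $A\in\{1,2,4,\ldots\}$ with $a_j\le A$. This label has entropy at most $\ln6+\E\ln A$. By \eqref{eq:avg} and Jensen's inequality, the average of this over $j$ is $O(\Lambda)$.

Let $\beta_j=X([jT,(j+1)T))/(\lambda T)-1$ for all $j$. If $\varphi<\infty$, we may instead take $\beta_j=\ln\gamma_\ell(\theta)$ for all $j$. With either choice, $\beta_j\ge-2$. We claim that, conditionally on a quiet or regular label,
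\begin{equation}\label{eq:oneblock}
I(X;Y_j)\le WT\Big(\frac\Lambda3+\E\beta_j+C\varepsilon\Big).
\end{equation}
For a quiet label this follows from Lemma~\ref{lem:past}(b). For a regular label with $A\ge e^\Lambda$, it follows from Lemma~\ref{lem:block}, using $\ln y\le y-1$ and $\delta/\lambda\le2/T$. For a regular label with $A<e^\Lambda$, multiply $X$ by $e^\Lambda/A$. This cannot reduce the information, since the receiver can thin its output. Lemma~\ref{lem:block}(i) then applies with $\beta\le\ln(3e^\Lambda/(\lambda T))<-2$, and \eqref{eq:oneblock} holds again.

For an irregular label, Lemma~\ref{lem:past}(b) gives
\[
I(X;Y_j)\le CT\ln^3(A+\lambda)\le CT(\Lambda^3+A/\lambda^2).
\]
By the count above and \eqref{eq:avg}, irregular blocks contribute $O(\Lambda^3/T+T^2/\lambda)=O(\Lambda)$ per unit time. The right side of \eqref{eq:oneblock} is always positive, so we may add it for these blocks as well. We conclude that
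\[
\frac1{JT}\sum_jI(X;Y_j)\le W\Big(\frac\Lambda3+\frac1J\sum_j\E\beta_j+C\varepsilon\Big)+o(1).
\]
The average of the $\beta_j$ is at most $0$ for the first choice, and equals $\ln\gamma_\ell(\theta)$ for the second.
\end{IEEEproof}

\section{The Storage Efficiency}\label{sec:eff}
We first show that $\gamma(\theta)$ exists. For $\theta=\infty$ this is in \eqref{eq:basic}. Fix $\theta<\infty$. Given a large integer $\ell$, choose $\lambda$ so that $\Lambda=\ell^{2/3}$, and put $\varphi=\theta\lambda/W$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\limsup_n\ln\gamma_n(\theta)\le\ln\gamma_\ell(\theta)+C\ell^{-1/3}\ln\ell .
\]
Taking the lower limit in $\ell$ proves convergence. By \eqref{eq:basic}, $\gamma_*\le\gamma\le1$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:eff}]
\emph{(a)} The end values and monotonicity follow from \eqref{eq:basic} and (F3). If $b>1$ and $x$ is $(1,b\theta)$-feasible, then $x/b$ is $(1,\theta)$-feasible by (F4) and (F1). Hence $\gamma(\theta)\le\gamma(b\theta)\le b\gamma(\theta)$, which gives continuity on $(0,\infty)$.

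For continuity at $0$, let $x$ be $(1,\theta)$-feasible on $[0,n)$ with mean $\mu$. For $0<r\le n$, consider the moving average $x_r(t)=x^\circ([t-r,t))/r$. It has mean $\mu$, and (F1) gives
\begin{equation}\label{eq:box}
0\le x_r\le b:=1+2\theta/r .
\end{equation}
The averaging multiplies $c_k$ by a fixed number of modulus $|\operatorname{sinc}(kr/n)|$, where $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. For $r\le1/2$, Lemma~\ref{lem:vol}(b) therefore gives
\[
\rho_n(\theta,\mu)^2\operatorname{sinc}^2r\le\frac{b^2}{\pi^2}\sin^2\frac{\pi\mu}{b}\le\gamma_*b\mu .
\]
With $r=\theta^{1/3}$ we get $\gamma(\theta)\le\gamma_*(1+O(\theta^{2/3}))$ as $\theta\to0$.

For continuity at $\infty$, fix a positive integer $q$ and let $n=Jq$. For $\mathbf m\in\mathbb R_+^J$, let $M(\mathbf m)$ be the convex set of vectors $(c_1,\ldots,c_n)$ of the schedules on $[0,n)$ with mean $1$ and $x([jq,(j+1)q))\le m_j$ for all $j$. The sets $M(\mathbf m)$ with integer entries and $\sum_jm_j=n+J$ cover the set $M_n$ of Lemma~\ref{lem:vol}. There are at most $\binom{n+2J}{J}\le(e(q+2))^J$ of them. So one of them has volume at least $v_n(e(q+2))^{-J}$.

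A cyclic shift of $\mathbf m$ changes $M(\mathbf m)$ by a unitary map. The Minkowski average of the $J$ shifted sets lies in $M(q+1,\ldots,q+1)$. By the Brunn--Minkowski inequality,
\[
|M(q+1,\ldots,q+1)|\ge v_n(e(q+2))^{-J}.
\]
Fix $0<\epsilon<1$, and multiply a schedule from this last class by $\mu=(1-\epsilon)q/(q+1)$. The result $x$ satisfies $x([r,t))\le(1-\epsilon)(t-r)+2q$. For large $\theta$ there is an interval $[s_0-2q,s_0]\subset[0,\theta]$ on which $g(\cdot/\theta)\ge1-\epsilon$. Then $x$ is $(1,\theta)$-feasible, with
\[
s(t)=s_0-\sup_{0\le r\le t}\big\{x([r,t))-(1-\epsilon)(t-r)\big\}.
\]
Hence $\gamma(\theta)\ge\mu\,(e(q+2))^{-1/q}$ for all large $\theta$. This tends to $1$ as $\epsilon\to0$ and $q\to\infty$.

\emph{(b)} Let $q=\lceil40(1+4\theta)^2\rceil$ and $n=qd$. If $\mu\le1-1/q$, then $\rho_n^2/\mu\le\mu\le e^{-1/q}$. Otherwise use \eqref{eq:box} with $r=q/2$. The function $b-x_r$ is nonnegative and has mean at most $(1+4\theta)/q$. Also $|\operatorname{sinc}(kr/n)|\ge2/\pi$ for $k\le d$. By Lemma~\ref{lem:vol}(a), the projection of $K_n(\theta,\mu)$ on its first $d$ coordinates has volume at most $(\pi(1+4\theta)/(2q))^{2d}v_d$. By the same lemma, almost every section over this projection has volume at most $\mu^{2(n-d)}v_{n-d}$. Since $v_dv_{n-d}/v_n\le(2n)^d/d!\le(2eq)^d$,
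\[
\rho_n^{2n}\le\mu^{2(n-d)}\Big(\frac{\pi^2e(1+4\theta)^2}{2q}\Big)^d\le\mu^{2(n-d)}e^{-d}.
\]
As $\mu\le1+\theta/n$, letting $d\to\infty$ gives $\gamma(\theta)\le e^{-1/q}$.

\emph{(c)} Fix $\theta<\infty$. By (a) and (b), there is a finite $\theta'>\theta$ with $2\gamma(\theta')-1>\sqrt{\gamma(\theta)}$. Choose asymptotically optimal means in the definitions of $\gamma_n(\theta)$ and $\gamma_n(\theta')$. Pass to a subsequence on which these means converge to $\mu,\mu'$ and the corresponding values of $\rho_n$ converge to $\rho,\rho'$. By \eqref{eq:basic},
\[
0<\rho\le\mu\le1,\qquad\rho\le\sqrt{\gamma(\theta)},\qquad\gamma(\theta')\le\rho'\le\mu'\le1 .
\]
For $g\equiv1$, the feasibility conditions are jointly linear in $(x,s,\theta)$. So the Brunn--Minkowski inequality gives
\[
\gamma\big((1-t)\theta+t\theta'\big)\ge\frac{((1-t)\rho+t\rho')^2}{(1-t)\mu+t\mu'},\qquad0\le t\le1 .
\]
At $t=0$ the right side equals $\gamma(\theta)$. Its logarithmic derivative there is $2\rho'/\rho-\mu'/\mu-1\ge(2\rho'-1)/\rho-1>0$. Together with monotonicity, this proves (c).
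\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Existence of the limit was shown above. For $\varphi<\infty$, the lower bound is Theorem~\ref{thm:lower}. Every code for a finite storage obeys the average constraint, so the case $\varphi=\infty$ follows from the continuity of $\gamma$ at $\infty$.

The functions $\min\{1,\gamma_\ell\}$ are monotone on the compact interval $[0,\infty]$ and converge pointwise to the continuous function $\gamma\ge\gamma_*$. They therefore converge uniformly, and Theorem~\ref{thm:upper} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
The cases $\varphi=0$ and $\varphi=\infty$ do not involve $g$, so let $0<\varphi<\infty$. Since $g\le1$, the capacity is at most that of the constant law, and Theorems~\ref{thm:main} and~\ref{thm:eff} give the upper bound.

Given $0<\epsilon<1$, choose $0\le z_0<z_1<1$ with $g\ge1-\epsilon$ on $[z_0,z_1]$. After a fixed silent period, the transmitter can imitate the constant law with rate $(1-\epsilon)\lambda$ and storage $(z_1-z_0)\varphi$. The new value of $\theta$ has the same limit, $0$ or $\infty$. The quantity $W\Lambda/3=\Lambda^3/3$ changes by $W(\ln(1-\epsilon)+o(1))$. Apply the same two theorems and let $\epsilon\to0$.
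\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We studied free diffusion to an absorbing receiver with Poisson reception and full ISI. For concave production laws and high data rates, we found the required production rate to within a factor $1+o(1)$. Storage matters on the scale $\lambda/W$, and it is worth at most a factor $4.335\ldots$ in production. Far from this scale, the shape of the production law has no effect at this precision.

The formula is asymptotic, and only its lower bound is proved for all $\lambda$. A closed form for $\gamma$ at intermediate storage sizes remains open. Channels with drift or degradation are not covered, because the lower bound on the intensity in \eqref{eq:range} uses the heavy tail of free diffusion.

\appendix
\begin{lem}\label{lem:vol}
\begin{enumerate}[(a)]
\item Let $M_n$ be the set of vectors $(c_1,\ldots,c_n)$ of the nonnegative measures with mean $1$. Then $|M_n|=v_n$. For $1\le d<n$, almost every section of $M_n$ obtained by fixing $c_1,\ldots,c_d$ has volume at most $v_{n-d}$.
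\item For $0\le\mu\le b$, the corresponding set for the functions $0\le x\le b$ with mean $\mu$ has volume $\big(\frac b\pi\sin\frac{\pi\mu}b\big)^{2n}v_n$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) We use Verblunsky's parametrization \cite[Ch.~1]{simon}. The interior of the convex set $M_n$ is in bijection with the vectors $(\alpha_1,\ldots,\alpha_n)$ with all $|\alpha_j|<1$, through
\[
c_k=\alpha_k\prod_{j<k}(1-|\alpha_j|^2)+(\text{a polynomial in }\alpha_j,\bar\alpha_j,\ j<k).
\]
The Jacobian is $\prod_j(1-|\alpha_j|^2)^{2(n-j)}$, and its integral is $\prod_j\pi/(2(n-j)+1)=v_n$. Fixing $c_1,\ldots,c_d$ fixes $\alpha_1,\ldots,\alpha_d$. The same computation gives the section the volume $v_{n-d}\prod_{j\le d}(1-|\alpha_j|^2)^{2(n-d)}$.

(b) We may assume $b=1$ and $0<\mu<1$. By the Poisson integral formula, $x\mapsto H(z)=\mu+2\sum_{k\ge1}c_kz^k$ is a bijection onto the analytic functions in the unit disc with $H(0)=\mu$ and $0<\operatorname{Re}H<1$. The transformation
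\[
F=\frac{e^{\mathrm i\pi H}-\cos\pi\mu}{\mathrm i\sin\pi\mu}=1+2\sum_{k\ge1}c_k'z^k
\]
maps these bijectively onto the analytic functions with $F(0)=1$ and $\operatorname{Re}F>0$. By Herglotz's theorem, $(c_1',\ldots,c_n')$ ranges over $M_n$. Moreover $c_k'$ equals $\pi e^{\mathrm i\pi\mu}c_k/\sin\pi\mu$ plus a polynomial in $c_1,\ldots,c_{k-1}$. This triangular map is a bijection of $\mathbb C^n$ with constant Jacobian $(\pi/\sin\pi\mu)^{2n}$.
\end{IEEEproof}

\begin{lem}\label{lem:past}
In the setting of Section~\ref{sec:upper}, let $A\ge1$ and $L=\ln(A+\lambda)$.
\begin{enumerate}[(a)]
\item The schedules with $a(T)\le A$ can be divided into at most $\exp(CL^3)$ classes so that, within a class, the functions $u-u^\circ$ differ by at most $1$ on $[0,T]$.
\item If $X$ takes finitely many values, each with $a(T)\le A$, then $I(X;Y|_{[0,T)})\le CT\min\{A,L^3\}$.
\end{enumerate}
\end{lem}
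\begin{IEEEproof}
(a) On $[0,T]$, the function $v=u-u^\circ$ equals $p*\nu$, where $\nu$ is the restriction of $x-x^\circ$ to $(-\infty,0)$. By \eqref{eq:slow} and \eqref{eq:range}, $\int(1+|t|)^{-3/2}|\nu|(dt)\le CA$. The function $p$ is analytic in the sector $|\arg z|<\pi/3$, where $|p(z)|\le C(1+|z|)^{-3/2}$. So $v$ extends analytically to this sector with $|v|\le CA$. Also $|v'|\le CA$ on $[0,T]$.

On an initial interval of length $1/(CA)$, it suffices to round $v(0)$. Cover the rest of $[0,T]$ by $O(L)$ intervals $[t_0,2t_0]$. The disc with center $3t_0/2$ and radius $t_0$ lies in the sector. By Cauchy's estimate, the $r$-th Taylor term about this center is at most $CA2^{-r}$ on the interval. So it suffices to describe $O(L)$ terms, each to accuracy $1/(CL)$, at $O(L)$ nats per term. The total is $O(L^3)$.

(b) If $u\le w$, the relative entropy of a Poisson process with intensity $u$ from one with intensity $w$ is $\int(u\ln(u/w)+w-u)\le\int(w-u)$. Taking $w=CA$ gives the bound $CTA$.

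For the other bound, the terms of $u^\circ$ with $|k|>CTL^2$ sum to at most $1$. Reveal the class from (a), and reveal the remaining $O(TL^2)$ terms to accuracy $1/(TL^2)$. This costs $O(TL^3)$ nats and fixes $u$ to within a constant. The same relative entropy bound shows that at most $CT$ nats remain.
\end{IEEEproof}

\begin{lem}\label{lem:gauss}
Let $w>0$ be continuous on $[0,T]$. Let $U$ take finitely many values, each a continuous function that is at least $w$. Let $Y$ be a Poisson process with intensity $U$, and let $V$ be an observation of $U/\sqrt w$ in standard white Gaussian noise. Then $I(U;Y)\le I(U;V)$.
\end{lem}
\begin{IEEEproof}
Divide $[0,T]$ into $M$ equal intervals. Let $Y_i$ and $V_i$ be the outputs on the $i$-th interval, over which all integrals below are taken. Consider any distribution of $U$ on the given finite set, with mean $\bar U$. Since $(y\ln y)''\le1/w$ for $y\ge w$,
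\[
I(U;Y_i)\le\int\E\Big[U\ln\frac U{\bar U}\Big]\le\int\frac{\operatorname{Var}U}{2w}.
\]
The right side exceeds $I(U;V_i)$ by the relative entropy of $V_i$ from the Gaussian output for the input $\bar U$. This is at most the $\chi^2$-divergence
\[
\E\exp\Big(\int\frac{(U-\bar U)(U'-\bar U)}{w}\Big)-1,
\]
where $U'$ is an independent copy of $U$. The exponent has mean zero and is $O(1/M)$. Hence $I(U;Y_i)\le I(U;V_i)+O(M^{-2})$, uniformly in the distribution of $U$.

By this uniformity, the inequality also holds conditionally on the outputs, of either kind, on the other intervals. Replacing the $Y_i$ by the $V_i$ one at a time gives $I(U;Y)\le I(U;V)+O(1/M)$. Now let $M\to\infty$.
\end{IEEEproof}

\begin{lem}\label{lem:gauge}
Let $\ell\ge2$ and $\delta>0$. Let $F^0\subset\mathbb C^\ell$ be nonempty, bounded and convex, and let $F=F^0+\{\zeta:\|\zeta\|_1\le\delta/2\}$. Suppose that $Z=z+\zeta$, where $z$ and $\zeta$ are random, $z\in F^0$ and $\E\|\zeta\|_1\le\delta/\ell$. Then $\hh(Z)\le\ln|F|+C\ln\ell$.
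\end{lem}
\begin{IEEEproof}
Translate so that $0\in F^0$, and let $\|y\|_F=\inf\{t>0:y\in tF\}$. This function is subadditive, so $\E\|Z\|_F\le1+2/\ell$. With $r=2\ell$, the function $r^re^{-r\|y\|_F}/(r!\,|F|)$ is a probability density on $\mathbb C^\ell$. Entropy is at most cross-entropy, so
\[
\hh(Z)\le\ln|F|+\ln(r!/r^r)+r+4 .
\]
Stirling's formula completes the proof.
\end{IEEEproof}

\end{document}
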